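\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{LEM}[THE]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ha}{\hat a}
\newcommand{\hb}{\hat b}
\newcommand{\hth}{\hat\theta}

\begin{document}
\title{Rank Score Tests in the Linear Model with Autoregressive Errors:
an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem for the autoregression rank
score tests of Arslan, G\"uney, Jure\v{c}kov\'a and Tua\c{c}, for their
whole class of score functions. It treats one quantile level at a time,
by a counting argument and convexity, and then integrates by dominated
convergence. The noncentrality parameter in their theorem is incorrect in
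general. We obtain the correct one, which depends on the autoregression
coefficients, and identify when the two agree.
\end{abstract}

\section{Introduction}

Serial dependence of the errors can invalidate a test of significance in
linear regression. Rank scores offer a way to remove an autoregression
without estimating it. Gutenbrunner and Jure\v{c}kov\'a (1992) defined the
regression rank scores as the duals of the regression quantiles of Koenker
and Bassett (1978), and Koul and Saleh (1995) carried them over to
autoregression. Unbounded score functions were treated by Gutenbrunner et
al.\ (1993) for regression and by Hallin and Jure\v{c}kov\'a (1999) for
autoregression. Arslan et al.\ (2020) used these scores to test for
regression when the errors are autoregressive. Recently Jure\v{c}kov\'a et
al.\ (2026) built an estimator on the same scores at a fixed level.

The limit theorem of Arslan et al.\ (2020) rests on an asymptotic
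representation which they quote from Gutenbrunner et al.\ (1993) and Hallin
and Jure\v{c}kov\'a (1999). Those two papers contain the real work. They
approximate the quantile and rank score processes uniformly over intervals
of levels $\alpha$ that expand to $(0,1)$, by means of exponential
inequalities and chaining. We know of no simpler treatment of unbounded
scores.

In the present paper we show that no uniform approximation in $\alpha$ is
needed. Counting observations in orthants and applying Chebyshev's
inequality bounds the mean of the remainder by an integrable function of
$\alpha$. Convexity shows that the remainder vanishes at each fixed
$\alpha$. Dominated convergence does the rest. No asymptotic result on
regression quantiles or rank scores is quoted.

Several ingredients are borrowed. Writing the statistic as an integral over
$\alpha$ goes back to H\'ajek (1965) and Gutenbrunner and Jure\v{c}kov\'a
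(1992). The argument at fixed $\alpha$ uses the convexity lemma in Pollard
(1991) and the remainder function of Knight (1998). It adds the tested
regressor to the convex criterion as one more coordinate, as do
Gutenbrunner et al.\ (1993) and Jure\v{c}kov\'a (2008, Lemma 3.1). Our
contribution is the moment bound, its use in place of the uniform theory,
and the correction of the local power. We refer throughout to the arXiv
text of Arslan et al.\ (2020); we have not compared it with the journal
version, Jure\v{c}kov\'a et al.\ (2023).

\section{Statement of the model}

The observations are
\begin{equation}\label{model}
y_t=\beta_0+x_t^\top\beta^*+\varepsilon_t,\qquad
\varepsilon_t=\varphi_0+\sum_{j=1}^p\varphi_j\varepsilon_{t-j}+u_t,
\qquad 1-p\le t\le n.
\end{equation}
The regressors $x_t\in\R^s$ are nonrandom and may depend on $n$. We put
$x_t=0$ for the starting observations $t\le0$; other conventions are
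discussed at the end of the paper. The innovations $u_t$, $t\in\mathbb Z$,
are i.i.d.\ with mean zero, distribution function $F$ and density $f$. The
roots of $z^p-\varphi_1z^{p-1}-\dots-\varphi_p$ lie inside the unit circle,
and $(\varepsilon_t)$ is the stationary solution. The hypothesis and the
local alternative are
\[
\mathbf H_0:\ \beta^*=0,\qquad
\mathbf K_n:\ \beta^*=n^{-1/2}\beta_x\quad(\beta_x\in\R^s\text{ fixed}).
\]
Let $z_t=(1,y_{t-1},\dots,y_{t-p})^\top$. Under $\mathbf H_0$ we have
$y_t=z_t^\top\rho+u_t$, where
$\rho=(\varphi_0+\beta_0(1-\sum_{j\ge1}\varphi_j),\varphi_1,\dots,\varphi_p)^\top$.

\section{Rank score tests for $\mathbf H_0$}

The autoregression rank scores $\ha_1(\alpha),\dots,\ha_n(\alpha)$ maximize
$\sum_t y_t\ha_t$ over $[0,1]^n$ subject to
\begin{equation}\label{constraint}
\sum_t z_t\bigl(\ha_t(\alpha)-(1-\alpha)\bigr)=0 .
\end{equation}
Here and below $t$ runs from $1$ to $n$. As usual, the solution of this
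parametric linear program is taken continuous and piecewise linear in
$\alpha$, with $\ha_t(0)=1$ and $\ha_t(1)=0$. By linear programming
duality there is a vector $\hat\rho(\alpha)$, the autoregression quantile,
such that
\begin{equation}\label{slack}
1\{y_t>z_t^\top\hat\rho(\alpha)\}\le\ha_t(\alpha)\le
1\{y_t\ge z_t^\top\hat\rho(\alpha)\}.
\end{equation}

Let $X$ and $Z$ be the matrices with rows $x_t^\top$ and $z_t^\top$, and let
$H$ be the orthogonal projection on the column space of $Z$. For a score
function $J$ put $A^2=\int_0^1J^2(\alpha)\,d\alpha$ and
$\hb_t=-\int_0^1J\,d\ha_t$. The test criterion is
\[
\mathcal T_n=S_n^\top Q_n^{-1}S_n/A^2,\qquad
S_n=n^{-1/2}X^\top(I-H)\hb,\qquad Q_n=n^{-1}X^\top(I-H)X .
\]
We work under the following conditions.
\begin{description}
\item[(F1)] $f$ is positive and absolutely continuous, and
$\mathcal I=\int (f'/f)^2f<\infty$.
\item[(F2)] $f$ tends to $0$ monotonically in both tails. For some $b>0$
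and $\nu\ge1$, both $-\log F(-x)$ and $-\log(1-F(x))$ are asymptotic to
$bx^\nu$ as $x\to\infty$.
\item[(X)] $n^{-1}\sum_t\|x_t\|^4=O(1)$, and under $\mathbf H_0$,
$\E Q_n\to Q$, a positive definite matrix.
\item[(J)] $J$ is nondecreasing, nonconstant and square integrable, and
$J(1-\alpha)=-J(\alpha)$. Near $0$ and $1$ it is differentiable, with
$|J'(\alpha)|\le c(\alpha(1-\alpha))^{-1-\delta}$ for some
$0<\delta<\frac14$.
\end{description}
All of these are assumed by Arslan et al.\ (2020). Their remaining
conditions are not needed. (Their theorem also names conditions (F3), (F4)
and (X4), which their paper does not state.)

\section{Asymptotic behavior of the test}

Let $\bar x=n^{-1}\sum_tx_t$, and define
\[
\gamma=-\int_0^1J(v)\,df(F^{-1}(v)),\qquad
M_n=n^{-1}\sum_t(x_t-\bar x)\Bigl(x_t-\sum_{j=1}^p\varphi_jx_{t-j}\Bigr)^\top .
\]

\begin{THE}\label{main}
Assume (F1), (F2), (X) and (J).
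\begin{description}
\item[(i)] Under $\mathbf H_0$, $\mathcal T_n$ converges in distribution to
the central $\chi^2_s$ law, and
\begin{equation}\label{rep}
S_n=n^{-1/2}\sum_t(x_t-\bar x)J(F(u_t))+o_p(1).
\end{equation}
\item[(ii)] Under $\mathbf K_n$, the distribution function of
$\mathcal T_n$ differs by $o(1)$, uniformly, from that of the noncentral
$\chi^2_s$ law with noncentrality parameter
\begin{equation}\label{eta}
\eta_n^2=\beta_x^\top M_n^\top Q^{-1}M_n\beta_x\cdot\gamma^2/A^2 .
\end{equation}
\end{description}
\end{THE}

Arslan et al.\ (2020, Theorem 4.1) state (ii) with the parameter
$\eta^2=\beta_x^\top Q\beta_x\cdot\gamma^2/A^2$. By the theorem, their
statement is true exactly when $\eta_n^2\to\eta^2$. This is the case if
$\varphi_1=\dots=\varphi_p=0$, or if the regressors are asymptotically
uncorrelated with their first $p$ lags, since then $M_n\to Q$.

It is not the case in general. Take $p=s=1$, $x_t=(-1)^t$, standard normal
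innovations and normal scores. All their stated conditions hold and
$\eta^2=\beta_x^2$, but $\eta_n^2\to(1+\varphi_1)^2\beta_x^2$. In this
example the Kullback--Leibler divergence between $\mathbf K_n$ and
$\mathbf H_0$ tends to $(1+\varphi_1)^2\beta_x^2/2$. So for $\varphi_1$ near
$-1$, no test at all has the power that $\eta^2$ would give.

We now prove the theorem. Until the proof of (ii) we work under
$\mathbf H_0$. The letter $C$ denotes constants that do not depend on $n$
or $\alpha$.

\subsection{Reduction to a single level}

The process $(z_t)$ is stationary and ergodic, has summable
autocovariances, and has all moments by (F2). The vector $z_t$ is a function
of the past $(u_k)_{k<t}$. Since $f>0$, the vector
$(y_{t-1},\dots,y_{t-p})$ has an everywhere positive density. Hence
$D_n=n^{-1}Z^\top Z\to D$ a.s., with $D$ positive definite.

Fix a coordinate $i$ and put $c_t=n^{-1/2}(x_{ti}-\bar x_i)$. By (X) and the
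summability of the autocovariances, for some constant $L>0$,
\begin{equation}\label{c}
\sum_tc_t=0,\quad \sum_tc_t^2\le C,\quad \max_t|c_t|\le Ln^{-1/4},\quad
\sum_tc_tz_t=O_p(1).
\end{equation}
Let $\Gamma_n=n^{-1}\sum_t(x_t-\bar x)(x_t-\bar x)^\top$ and
$W_n=n^{-1}\sum_tz_t(x_t-\bar x)^\top$. By (\ref{c}),
$\Gamma_n-Q_n=W_n^\top D_n^{-1}W_n=o_p(1)$. This difference is bounded,
because $0\le Q_n\le\Gamma_n$, so its mean also tends to $0$. Therefore
\begin{equation}\label{Q}
\Gamma_n\to Q,\qquad Q_n\to Q\ \text{ in probability}.
\end{equation}

For $0<\alpha<1$ write
\[
\xi=F^{-1}(\alpha),\qquad r_t=u_t-\xi,\qquad
e_t=1\{r_t>0\}-\ha_t(\alpha),\qquad R_n(\alpha)=\sum_tc_te_t .
\]
Since $\int J=0$, integration by parts gives, almost surely,
\[
\hb_t=\int_0^1\bigl(\ha_t(\alpha)-(1-\alpha)\bigr)\,dJ(\alpha),\qquad
J(F(u_t))=\int_0^1\bigl(1\{r_t>0\}-(1-\alpha)\bigr)\,dJ(\alpha).
\]
By (\ref{constraint}), $Z^\top\hb=0$. Thus $H\hb=0$ and $\sum_t\hb_t=0$, and
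the $i$th coordinate of $S_n$ is $\sum_tc_t\hb_t$. So (\ref{rep}) amounts to
\begin{equation}\label{goal}
\int_0^1R_n(\alpha)\,dJ(\alpha)=o_p(1).
\end{equation}

\subsection{A counting bound}

Let $w=\min(\alpha,1-\alpha)$. Let $f_-$ and $f_+$ be the minimum and the
maximum of $f$ on $[\xi-1,\xi+1]$, and note that $f_-\le w$. Put
$\hth=\hat\rho(\alpha)-\rho-(\xi,0,\dots,0)^\top$ and
$\hat h_t=z_t^\top\hth$. Then (\ref{slack}) reads
\begin{equation}\label{sub}
1\{r_t<\hat h_t\}-1\{r_t\le0\}\le e_t\le1\{r_t\le\hat h_t\}-1\{r_t\le0\}.
\end{equation}
In particular, $e_t\ne0$ only if $r_t$ lies between $0$ and $\hat h_t$, and
$|e_tr_t|\le e_t\hat h_t$ for all $t$. By (\ref{constraint}),
\[
g:=\sum_tz_te_t=\sum_tz_t\bigl(1\{r_t>0\}-(1-\alpha)\bigr)
\]
is a sum of martingale differences. With $G=\|g\|_\infty$ and
$\Theta=\|\hth\|_1$ we obtain
\begin{equation}\label{basic}
\sum_t|e_tr_t|\le\sum_te_t\hat h_t=g^\top\hth\le G\Theta,\qquad
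\E G^2\le Cnw .
\end{equation}
Next, $|e_t|$ is at most $1\{r_t>0\}+\ha_t$, and also at most
$1\{r_t\le0\}+1-\ha_t$. These two bounds sum to $2n(1-\alpha)+g_0$ and
$2n\alpha-g_0$, where $g_0$ is the first coordinate of $g$. Hence
\begin{equation}\label{mass}
\sum_t|e_t|\le2nw+G,\qquad \E\sum_t|e_t|\le2nw .
\end{equation}

For a sign vector $\sigma=(\sigma_0,\dots,\sigma_p)\in\{-1,1\}^{p+1}$, let
$I_t^\sigma$ be the indicator that $\sigma_jy_{t-j}\ge1$ for $j=1,\dots,p$.
Each $I_t^\sigma$ has positive mean. By the ergodic theorem there is
$\kappa>0$ such that the event
\[
\Omega_n=\Bigl\{\sum_tI_t^\sigma\ge2\kappa n\ \text{ for all }\sigma\Bigr\}
\]
has probability tending to $1$. This event does not depend on $\alpha$. We
write $\E'Y=\E(Y1_{\Omega_n})$.

\begin{LEM}\label{count}
Let $\bar\Theta=\min(\Theta,1)$ and $\Delta=\sum_t|e_t|\min(|r_t|,1)$. For
all $n$ and $\alpha$,
\[
\E'\bar\Theta^2\le\frac{Cw}{nf_-^2},\qquad
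\E'\Delta\le\frac{Cw^2}{f_-^2}.
\]
\end{LEM}

\begin{proof}
For $0<v<1$ put
\[
N_\sigma=\sum_tI_t^\sigma\,1\{0<\sigma_0r_t\le v\},\qquad
\pi_\sigma=P(0<\sigma_0r_1\le v)\ge f_-v .
\]
Suppose that $\Theta>v$. Choose $\sigma$ with $\sigma_0\hth_0=|\hth_0|$ and
$\sigma_0\hth_j=\sigma_j|\hth_j|$ for $j\ge1$. Whenever $I_t^\sigma=1$,
\[
\sigma_0\hat h_t=|\hth_0|+\sum_{j=1}^p|\hth_j|\,\sigma_jy_{t-j}\ge\Theta>v .
\]
So for each $t$ counted by $N_\sigma$, $r_t$ lies strictly between $0$ and
$\hat h_t$. Then $e_t=\sigma_0$ by (\ref{sub}), and $e_t\hat h_t\ge\Theta$.
All other terms $e_t\hat h_t$ are nonnegative, so (\ref{basic}) gives
$N_\sigma\Theta\le G\Theta$. We have shown that
\[
\Theta>v\quad\text{implies}\quad N_\sigma\le G\ \text{ for some }\sigma .
\]

For each fixed $\sigma$, $N_\sigma-\pi_\sigma\sum_tI_t^\sigma$ is a sum of
martingale differences with variance at most $n\pi_\sigma$. By Chebyshev's
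inequality,
$P(\Omega_n,\,N_\sigma<\kappa n\pi_\sigma)\le1/(\kappa^2n\pi_\sigma)$.
Consequently
\[
P(\Omega_n,\,\Theta>v)\le P(G\ge\kappa nf_-v)+\frac{2^{p+1}}{\kappa^2nf_-v}.
\]
Multiply by $2v$ and integrate over $0<v<1$. This gives
\[
\E'\bar\Theta^2\le\frac{\E G^2}{(\kappa nf_-)^2}+\frac{C}{nf_-}
\le\frac{Cw}{nf_-^2}.
\]
Using (\ref{basic}) if $\Theta\le1$ and (\ref{mass}) if $\Theta>1$, we get
$\Delta\le G\bar\Theta+2nw\bar\Theta^2$. By the Cauchy--Schwarz inequality,
$\E'\Delta\le Cw/f_-+Cw^2/f_-^2\le Cw^2/f_-^2$.
\end{proof}

\subsection{Convergence at a fixed level}

We use the convexity lemma (Pollard, 1991): if random convex functions on
$\R^d$ converge in probability at every point to a finite nonrandom
function, then they converge uniformly on compact sets, in probability.

\begin{LEM}\label{point}
For each fixed $\alpha\in(0,1)$, $R_n(\alpha)=o_p(1)$.
\end{LEM}

\begin{proof}
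The function $k(r,h)=\int_0^h(1\{r\le v\}-1\{r\le0\})\,dv$ is convex in $h$,
and $0\le k(r,h)\le|h|\,1\{|r|\le|h|\}$. Consider the convex function
\[
\Psi_n(\theta,\lambda)=\sum_tk(r_t,h_t),\qquad
h_t=n^{-1/2}z_t^\top\theta+\lambda c_t,\qquad
(\theta,\lambda)\in\R^{p+2}.
\]
Fix $(\theta,\lambda)$. By (\ref{c}) and (\ref{Q}),
$\sum_t\E|h_t|^3\to0$ and
$\sum_th_t^2=\theta^\top D\theta+\lambda^2Q_{ii}+o_p(1)$. In particular
$\max_t|h_t|=o_p(1)$. Given the past, $k(r_t,h_t)$ therefore has mean
\[
\int_0^{h_t}(F(\xi+v)-\alpha)\,dv=\bigl(\tfrac12f(\xi)+o_p(1)\bigr)h_t^2,
\]
uniformly in $t$. The terms centered at these means are martingale
differences, with total variance at most $2\sup f\cdot\sum_t\E|h_t|^3\to0$.
Thus
\[
\Psi_n(\theta,\lambda)=\tfrac12f(\xi)\bigl(\theta^\top D\theta
+\lambda^2Q_{ii}\bigr)+o_p(1),
\]
and by the convexity lemma this holds uniformly on compact sets.

Now (\ref{sub}) says that $e_t$ is a subgradient of $k(r_t,\cdot)$ at
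$\hat h_t$, and Lemma \ref{count} gives $n^{1/2}\hth=O_p(1)$. Hence, for
every fixed real $\lambda$,
\[
\lambda R_n(\alpha)\le\Psi_n(n^{1/2}\hth,\lambda)-\Psi_n(n^{1/2}\hth,0)
=\tfrac12f(\xi)Q_{ii}\lambda^2+o_p(1).
\]
Taking $\lambda$ small and of either sign proves the lemma.
\end{proof}

\subsection{Integration over the levels}

\begin{LEM}\label{dom}
For each $\alpha\in(0,1)$, $\E'|R_n(\alpha)|\to0$. Moreover, for each
$\epsilon>0$ there is $C$ such that $\E'|R_n(\alpha)|\le Cw^{1/4-2\epsilon}$
for all $n$ and $\alpha$.
\end{LEM}

\begin{proof}
Let $0<\lambda\le n^{1/4}/L$, so that $\lambda|c_t|\le1$. For each $t$,
either $|r_t|\le\lambda|c_t|$ or $|c_t|\le\min(|r_t|,1)/\lambda$. Therefore
\begin{equation}\label{split}
|R_n(\alpha)|\le V+\Delta/\lambda,\qquad
V=\sum_t|c_t|\,1\{|r_t|\le\lambda|c_t|\}.
\end{equation}
The terms of $V$ are independent, so $\E V\le C\lambda f_+$ and
$\operatorname{Var}V\le C$.

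Fix $\alpha$ and $\lambda$. The variable $\min(|R_n(\alpha)|,V)$ is bounded
in $L^2$ and tends to $0$ in probability by Lemma \ref{point}, so its mean
tends to $0$. By (\ref{split}) and Lemma \ref{count},
$\limsup_n\E'|R_n(\alpha)|\le Cw^2/(\lambda f_-^2)$. Letting
$\lambda\to\infty$ proves the first assertion.

For the second, note that by (F2), for all large $x$,
\[
\frac{F(-x)}{2x}\le\frac{F(-x)-F(-2x)}{x}\le f(-x)\le F(-x+1).
\]
The right tail is symmetric, so $-\log f(x)\sim b|x|^\nu$ as
$|x|\to\infty$. Also $-\log w\sim b|\xi|^\nu$ as $w\to0$. Since $f$ is
positive and continuous, it follows that for all $\alpha$
\[
C^{-1}w^{1+\epsilon}\le f_-\le f_+\le Cw^{1-\epsilon}.
\]
If $nw\ge1$, we may take $\lambda=w^{-1/4}/L$ in (\ref{split}), and Lemma
\ref{count} gives
\[
\E'|R_n(\alpha)|\le Cw^{3/4-\epsilon}+Cw^{1/4-2\epsilon}
\le Cw^{1/4-2\epsilon}.
\]
If $nw<1$, then (\ref{c}) and (\ref{mass}) give
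$\E|R_n(\alpha)|\le2Ln^{3/4}w\le2Lw^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Choose $\epsilon>0$ with $\frac14-2\epsilon>\delta$. By (J),
$\int w^{1/4-2\epsilon}\,dJ<\infty$. Lemma \ref{dom} and dominated
convergence give
\[
\E'\int_0^1|R_n(\alpha)|\,dJ(\alpha)\to0 .
\]
As $P(\Omega_n)\to1$, this proves (\ref{goal}) and hence (\ref{rep}). The
variables $J(F(u_t))$ are i.i.d.\ with mean $0$ and variance $A^2$. By
(\ref{c}), (\ref{Q}) and the Lindeberg theorem, $S_n$ converges in
distribution to $N(0,A^2Q)$, and $\mathcal T_n$ to $\chi^2_s$.

(ii) The starting observations have the same law under $\mathbf H_0$ and
$\mathbf K_n$. Given these, the variables $y_t-z_t^\top\rho$,
$t=1,\dots,n$, are independent. Their densities are $f$ under $\mathbf H_0$
and $f(\cdot-d_t)$ under $\mathbf K_n$, where
\[
d_t=n^{-1/2}\Bigl(x_t-\sum_{j=1}^p\varphi_jx_{t-j}\Bigr)^\top\beta_x .
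\]
By (X), $\max_t|d_t|\to0$, and $\sum_td_t^2$ and $M_n$ are bounded. It
suffices to argue along subsequences on which $\sum_td_t^2\to\tau^2$ and
$M_n\to M$.

Let $\ell=-f'/f$. For such constants $d_t$ and a density satisfying (F1),
the classical expansion of the log-likelihood ratio is
\[
\Lambda_n=\sum_t\log\frac{f(u_t-d_t)}{f(u_t)}
=\sum_td_t\ell(u_t)-\tfrac12\mathcal I\tau^2+o_p(1)
\]
(H\'ajek and \v{S}id\'ak, 1967, Section VI.2; Strasser, 1985, Section 79).
We have $\E[J(F(u_1))\ell(u_1)]=\gamma$ and
$n^{-1/2}\sum_t(x_t-\bar x)d_t=M_n\beta_x$. So by (\ref{rep}),
$(S_n,\Lambda_n)$ is asymptotically normal under $\mathbf H_0$, with
cross-covariance $\gamma M\beta_x$. By Le Cam's first and third lemmas,
$\mathbf K_n$ is contiguous to $\mathbf H_0$, and under $\mathbf K_n$ the
limit law of $S_n$ is $N(\gamma M\beta_x,A^2Q)$. Contiguity preserves
(\ref{Q}). Hence $\mathcal T_n$ is asymptotically noncentral $\chi^2_s$ with
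parameter $\lim\eta_n^2$. The limit distribution function is continuous, so
the convergence is uniform.
\end{proof}

\noindent\textbf{Remark on the starting values.} Suppose the starting
observations carry fixed nonzero regressors. Under $\mathbf K_n$ this
amounts to translating
$(\varepsilon_{1-p},\dots,\varepsilon_0,u_1,\dots,u_p)$ by $o(1)$. That
vector has a density, so the law of the data changes by $o(1)$ in total
variation, and the theorem is unaffected.

Suppose instead that the starting values are fixed numbers. Then under
$\mathbf H_0$, $y_t$ differs from its stationary version by a geometrically
decreasing term. The moment bounds on $z_t$, the limit $D_n\to D$ and
(\ref{c}) persist. So does $P(\Omega_n)\to1$, if $\kappa$ is chosen for the
stationary version with threshold $2$ in place of $1$. Stationarity was used
for nothing else, so the same proof applies.

\end{document}
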